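# An Elementary Proof of the Query Bounds for Tree-based Register Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $SL^\lambda$ algorithm of Dierl et al. learns register automata with a classification tree. Its main theorem bounds the cost by $O(t)$ equivalence queries and $O(t^2n^r+tmn\,m^m)$ membership queries. We give an elementary, self-contained proof of these bounds. Once prefixes are closed under renaming of data values, the five checks that refine the tree become one rule, whose applications are counted by Lagrange's theorem. No canonical automaton or theory of symbolic decision trees is needed. The published pseudocode fails on a small regular language, so the proof is for a corrected form of the algorithm. For that form it gives the sharper bounds of $t$ equivalence queries and $O(t(n+m)n^r)$ membership queries.

## 1 Introduction

*Active automata learning* [1] builds a model of a system by asking membership and equivalence queries. When behavior depends on data values, a natural model is the *register automaton* (RA), which stores values and compares them with later input. The main obstacle to learning RAs is the number of queries.

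Dierl et al. [5] address this obstacle with the $SL^\lambda$ algorithm. Their Theorem 1 states that it learns a regular data language with $O(t)$ equivalence queries and $O(t^2n^r+tmn\,m^m)$ membership queries. Here the final model has $n$ locations, $t$ transitions and at most $r$ registers per location, and counterexamples have length at most $m$. Their argument counts several kinds of refinement and appeals to a canonical acceptor. Three estimates in it are stated without derivation: the depth of the tree, the number of prefixes, and the number of unrestricted parameters in a suffix.

In this paper, we derive all three estimates and the theorem from first principles. We work with the theory of equality. This is the only theory for which [5] defines the restricted suffixes on which its membership bound rests.

The theorem cannot be proved for the pseudocode verbatim. With the usual minimal decision trees, there is a regular language that it never learns (Appendix A). We keep the classification tree, its three operations, the main loop, and the growth of prefixes and suffixes by one symbol at a time. Besides merging the refining checks, we make three changes:

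1. Guards are read from the stored prefixes instead of from the trees of single suffixes, and the checks on transitions are adapted to match. This removes the failure.
2. A restricted suffix is formed from one concrete separating word.
3. Counterexample analysis still yields a new prefix or a new short prefix, but it runs from left to right and uses restricted suffixes.

Section 4 specifies the corrected algorithm completely.

**Related Work.** $SL^\lambda$ combines the tree queries of $SL^*$ [4], classification trees [10], and the lazy refinement of $L^\lambda$ [8]. The closest later work is $SL^\lambda_=$ [6], which also strengthens the restrictions on suffixes. Its authors prove termination and minimality in the number of locations, and refer to [5] for the worst-case cost.

Several of our tools are borrowed. Lemma 1 is the least-support property of nominal sets [3,7]. Closing prefixes under renaming, the resulting form of consistency, and measuring progress by shrinking symmetry groups come from nominal automata learning [11]. Testing a value by replacing it with a fresh one goes back to work on memorable values [2,9]. Our counterexample analysis substitutes prefixes as Rivest and Schapire do [12], and records apartness as in $L^\#$ [13]. What we add is the way these tools yield the bounds of [5], together with the example in Appendix A.

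**Outline.** Section 2 explains the argument informally and Section 3 fixes notation. Section 4 gives the algorithm and Section 5 states its properties. The appendices contain the example and the proofs.

## 2 Main Ideas

Consider a stack with operations $\mathsf{push}$ and $\mathsf{pop}$. A learner can go wrong in ways that look different:

- If it confuses $\epsilon$ with $\mathsf{push}(0)$, it lacks a location.
- If it confuses $\mathsf{push}(0)$ with $\mathsf{push}(1)$, it lacks a register.
- If it confuses $\mathsf{push}(0)\mathsf{push}(1)$ with $\mathsf{push}(1)\mathsf{push}(0)$, it assumes a false symmetry.

If every renaming of a prefix counts as a prefix, these are the same mistake: two words are identified although a suffix separates them. One consistency rule repairs all three. Seen from a fixed prefix, each repair either splits off a short prefix or halves a finite group. This bounds the depth of the tree.

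Next, we count against the model that the learner returns. Two invariants ensure that each short prefix becomes a location of that model and each nonempty prefix becomes a transition. Every counterexample adds a prefix, which bounds the equivalence queries.

Finally, before using a suffix we remove its accidental coincidences with the prefix. Every RA for the language must store the shared values that remain. So there are at most $r$ of them, and a tree query costs $O(n^r)$ tests.

## 3 Data Languages and Register Automata

**Data Languages.** Fix a finite nonempty set $\Sigma$ of actions. A *symbol* has the form $\alpha(d)$ with $\alpha\in\Sigma$ and $d\in\mathbb N$, and a *word* is a finite sequence of symbols. Let $\mathit{Vals}(y)$ be the set of values in $y$. The values *shared* by $y$ and $z$ are $\mathit{Sh}(y,z)=\mathit{Vals}(y)\cap\mathit{Vals}(z)$.

A *renaming* is a permutation of $\mathbb N$ that moves finitely many values. It acts on words symbol by symbol. The renaming $(e\,f)$ swaps $e$ and $f$. A *data language* is a map $\mathcal L$ from words to $\{+,-\}$ that is invariant under renaming.

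**Register Automata.** An RA has finitely many locations and transitions. Each location is accepting or rejecting and has finitely many registers. The initial location has none. A transition reads $\alpha(p)$ under a *guard*, which is a conjunction of equalities and disequalities over $p$ and the registers. It fills each register of its target with $p$ or with the content of an old register. A *state* is a location with a valuation of its registers, and two registers may hold the same value.

We take RAs to be deterministic; the determinate RAs of [5] can be made so, as noted there. A word without a run is rejected. A language is *regular* if an RA accepts it.

Fix a regular $\mathcal L$. A *membership query* returns $\mathcal L(w)$. An *equivalence query* either confirms a hypothesis RA $\mathcal H$ or returns a *counterexample*, a word $w$ with $\mathcal H(w)\ne\mathcal L(w)$.

**Relevant Values.** Let $\equiv$ be an equivalence on a renaming-closed set of words such that $y\equiv y'$ implies $\pi y\equiv\pi y'$. The *support* of $y$ is
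$$M(y)=\{e : (e\,f)y\not\equiv y\},\qquad\text{where } f\notin\mathit{Vals}(y).$$

**Lemma 1.** *The set $M(y)\subseteq\mathit{Vals}(y)$ does not depend on $f$. We have $M(\pi y)=\pi M(y)$, and $y\equiv y'$ implies $M(y)=M(y')$. If $\pi$ fixes $M(y)$ pointwise, then $\pi y\equiv y$.*

Write $y\sim y'$ if $\mathcal L(yz)=\mathcal L(y'z)$ for all $z$. Write $y\approx y'$ if $\pi y\sim y'$ for some $\pi$. The support of $y$ under $\sim$ is its set $\mathit{rel}(y)$ of *relevant* values.

In any RA for $\mathcal L$, the state reached by $y$ determines its $\sim$-class. Hence that state stores all of $\mathit{rel}(y)$, and $\mathit{rel}(y)$ is empty if $y$ has no run. Thus
$$k=\max_y|\mathit{rel}(y)|$$
is finite. An RA has finitely many states up to renaming, so $\approx$ has finitely many classes. The learner need not know either number.

## 4 The Corrected $SL^\lambda$ Algorithm

**Restricted Symbolic Suffixes.** A *symbolic suffix* $v=(z,O)$ is a word $z$ with a set $O\subseteq\mathit{Vals}(z)$ of *open* values. Open values play the part of unrestricted parameters, and the other values are fresh. An *instance* of $v$ for $y$ is a word $\sigma z$, where the renaming $\sigma$ sends the non-open values of $z$ outside $\mathit{Vals}(y)$.

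For instances, $\mathcal L(y\,\sigma z)$ depends only on the restriction of $\sigma$ to $O$. A *tree query* computes this function $\mathcal L[y,v]$ on injections $O\to\mathbb N$. It needs one membership query for each partial injection from $O$ to $\mathit{Vals}(y)$.

Write $y\equiv_V y'$ if $\mathcal L[y,v]=\mathcal L[y',v]$ for all $v\in V$. This equivalence is preserved by renaming. It fails exactly when some $v\in V$ has a common instance $z'$ for $y$ and $y'$ with $\mathcal L(yz')\ne\mathcal L(y'z')$.

**Data Structures.** The learner keeps a set $U$ of *prefixes* and a subset $S_p$ of *short prefixes*. Both are closed under renaming. Only one word per renaming class is stored and queried, and $|U|$ and $|S_p|$ count classes.

The prefixes lie in the leaves of a *classification tree*. Each inner node carries a symbolic suffix, and the root carries the empty one. Let $V(N)$ be the set of suffixes at or above the node $N$. Two prefixes $y,y'$ below an inner node $N$ lie below the same child exactly when $\pi y\equiv_{V(N)}y'$ for some $\pi$. There are three operations:

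- $\mathit{Sift}(y)$ adds $y$ to $U$ and passes it down from the root, with one tree query per inner node. It creates a leaf if no child fits.
- $\mathit{Expand}(y)$ adds $y\in U\setminus S_p$ to $S_p$ and sifts $y\alpha(f)$ for each $\alpha\in\Sigma$, where $f\notin\mathit{Vals}(y)$.
- $\mathit{Refine}(N,v)$ turns the leaf $N$ into an inner node with suffix $v$ and passes its prefixes down one level.

Only $\epsilon$ and one-symbol extensions of short prefixes will be sifted, so $S_p$ is prefix-closed.

For $y,y'\in U$, write $y\equiv y'$ if they lie in the same leaf $N$ and $y\equiv_{V(N)}y'$. If $y\not\equiv y'$, some suffix on both of their paths separates them. Therefore
$$y\sim y'\ \Longrightarrow\ y\equiv y'\ \Longrightarrow\ \mathcal L(y)=\mathcal L(y').\tag{1}$$
The support of $y$ under $\equiv$ is its set $\mathit{mem}(y)$ of *memorable* values. By (1), $\mathit{mem}(y)\subseteq\mathit{rel}(y)$.

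**Trimming.** To *trim* $y\in U$ against a word $z$, repeat the following step while possible, with $f$ a value outside $yz$. Find $e\in\mathit{Sh}(y,z)\setminus\mathit{mem}(y)$ such that replacing $y$ by $(e\,f)y$ preserves $\mathcal L(yz)$, and make that replacement.

Trimming preserves the $\equiv$-class of $y$ and only removes shared values. Each remaining shared value is memorable, or swapping it changes the verdict. So afterwards
$$\mathit{Sh}(y,z)\subseteq\mathit{rel}(y).\tag{2}$$

**The Main Loop.** The learner sifts $\epsilon$ and applies the following rules, in any order, until none applies. It then submits a hypothesis. If it receives a counterexample, it analyzes it and returns to the rules.

*Location Closedness.* If a leaf has no short prefix, expand one of its prefixes.

*Transition Closedness.* If $u\equiv u'$ are short, $e\in\mathit{mem}(u)$, $u\alpha(e)\in U$ and $u'\alpha(e)\notin U$, sift $u'\alpha(e)$.

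*Consistency.* Suppose that $u\equiv u'$ are short and that, for some symbol $a$, we have $ua,u'a\in U$ and $ua\not\equiv u'a$.

1. Take a common instance $z'$ of a suffix in the tree such that $\mathcal L(uaz')\ne\mathcal L(u'az')$. Put $z=az'$.
2. Trim $u$ and $u'$ against $z$. If one of them, say $u$, still shares a non-memorable value $e$ with $z$, replace $u'$ by $(e\,f)u$ with $f$ outside $uz$.
3. Refine their leaf by $v=(z,\mathit{Sh}(u,z))$.

After step 2 we still have $u\equiv u'$ and $\mathcal L(uz)\ne\mathcal L(u'z)$. We also have $\mathit{Sh}(u',z)\subseteq\mathit{Sh}(u,z)$: either $u'=(e\,f)u$, or both sets equal $\mathit{mem}(u)\cap\mathit{Vals}(z)$. So $z$ is a common instance of $v$, and every refinement comes with short prefixes such that
$$u\equiv u'\ \text{ beforehand,}\qquad u\not\equiv_{\{v\}}u'.\tag{3}$$

Up to renaming, the rules have finitely many cases, and the stored tree queries decide which apply. Consistency takes the place of register closedness and of all four consistency checks in [5].

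**Hypothesis Construction.** For a short prefix $u$, let
$$G(u,\alpha)=\{e\in\mathit{mem}(u):u\alpha(e)\in U\}.$$
The locations of $\mathcal H$ are the leaves, and the leaf of $\epsilon$ is initial. For each leaf $N$, choose a short prefix $u_N$ in it and a value $f_N\notin\mathit{Vals}(u_N)$. The location $N$ has the verdict $\mathcal L(u_N)$ and one register $x_e$ for each $e\in\mathit{mem}(u_N)$.

For each $\alpha$ and each $d\in G(u_N,\alpha)\cup\{f_N\}$, there is an $\alpha$-transition from $N$ to the leaf $N'$ of $u_N\alpha(d)$:

- Its guard has one conjunct for each $e\in G(u_N,\alpha)$. This is $p=x_e$ if $e=d$, and $p\ne x_e$ otherwise.
- For its assignment, choose $\rho$ with $\rho u_{N'}\equiv u_N\alpha(d)$. The register $x_e$ of $N'$ receives $p$ if $\rho e=d$, and $x_{\rho e}$ otherwise.

**Analysis of Counterexamples.** Given a counterexample $w$, start with $(y,z)=(\epsilon,w)$. In each round, trim $y$ against $z$ and then take one of two steps.

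- *Advance*, if $y\in S_p$. Write $z=az'$. If $ya\notin U$, sift $ya$ and stop. Otherwise continue with $(ya,z')$.
- *Replace*, if $y\notin S_p$. Go through the stored short prefixes $u$ that are not yet marked apart from $y$. Use the tree query $\mathcal L[u,(z,\mathit{Sh}(y,z))]$ to look for a renaming $u'$ of $u$ with
$$\mathit{Sh}(u',z)\subseteq\mathit{Sh}(y,z)\quad\text{and}\quad\mathcal H(u'z)\ne\mathcal L(u'z).$$
At the first success, continue with $(u',z)$. At each failure, mark the renaming classes of $u$ and $y$ as *apart* for the rest of the run. If there is no success, expand $y$ and stop.

## 5 Correctness and Complexity

The theorem rests on three lemmas, which are proved in Appendix B. The first says that the hypothesis respects every identification made by the tree.

**Lemma 2.** *If no rule applies, then $\mathcal H$ is a well-defined RA that agrees with $\mathcal L$ on $U$. Moreover, $y\equiv y'$ implies $\mathcal H(yz)=\mathcal H(y'z)$ for all $z$.*

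The second gives progress and the two invariants that match prefixes with parts of the final model.

**Lemma 3.**

*(a) The analysis of a counterexample $w$ stops within $2|w|$ rounds and enlarges $U$.*

*(b) At all times, $u\alpha(e)\in U$ and $e\in\mathit{Vals}(u)$ imply $e\in\mathit{rel}(u)$.*

*(c) At all times, short prefixes with $u\approx u'$ are renamings of each other.*

The third counts all kinds of refinement together.

**Lemma 4.** *Every path in the tree has at most $1+|S_p|+2k^2$ inner nodes.*

As in [5], let $n$, $t$ and $r$ be the number of locations, the number of transitions, and the largest number of registers at a location in the final model. Let $m$ be the greatest length of a counterexample.

**Theorem 1.** *For every regular data language $\mathcal L$, the corrected $SL^\lambda$ algorithm returns an RA for $\mathcal L$. It asks at most $t$ equivalence queries and $O(t(n+m)n^r)$ membership queries. In particular, it asks $O(t^2n^r+tmn\,m^m)$ membership queries.*

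Like the statement in [5], the theorem measures the returned model and does not assert that it is the smallest RA for $\mathcal L$. The proof does show that $r=k$, which is optimal, and that $n$ is at most the number of $\approx$-classes. By construction, $t\le n|\Sigma|(r+1)$.

An implementation may wish to keep accidental equalities in a counterexample from becoming guards. At the start of any round, it may replace occurrences of values in $z$ by new values, provided $yz$ remains a counterexample. The lemmas are unaffected. An exhaustive search costs at most $(m+1)^m$ queries per round, so the last bound of the theorem still holds.

## 6 Conclusion

We have proved the query bounds stated for $SL^\lambda$, over the theory of equality and for a corrected form of the algorithm. The proof uses one refinement rule, two invariants and Lagrange's theorem. It also shows that the number of membership queries need only grow linearly with the length of counterexamples.

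## A Example: Why a Correction Is Needed

This appendix is not used in the proofs. Consider the algorithm as printed in [5], with two conventions: decision trees contain no unnecessary tests, and the guard *true* is represented by a fresh value. Both are followed in the examples of [5] and made explicit in [6]. Take the regular language
$$\{\mathsf a(d_1)\mathsf a(d_2)\mathsf a(d_3)\mathsf b(d_4):d_3=d_1\}\ \cup\ \{\mathsf a(d_1)\mathsf a(d_2)\mathsf a(d_3)\mathsf c(d_4):d_3=d_2\}.$$

A tree query concerns a single sequence of actions. Its tree therefore needs a test only at the third symbol of the word, and only when that symbol has action $\mathsf a$. Every nonempty prefix is created from initial guards of such trees. Hence the first two values of a prefix always differ, and all $\mathsf b$- and $\mathsf c$-transitions have the guard *true*.

Let $w=\mathsf a(0)\mathsf a(0)\mathsf a(0)$. Both $w\mathsf b(0)$ and $w\mathsf c(0)$ are in the language. Suppose a hypothesis accepts $w\mathsf b(0)$. The last transition of an accepting run comes from a short prefix $u$ with $u\mathsf b(d)$ in the language. The first two values of $u$ differ, so $u\mathsf c(d)$ is not in the language. The same location thus has a $\mathsf c$-transition to a rejecting location, which gives a rejecting run on $w\mathsf c(0)$. So no hypothesis is a determinate RA for this language.

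## B Correctness and Complexity Proofs

**Proof of Lemma 1.** The renamings $\pi$ with $\pi y\equiv y$ form a group $\Gamma$, which depends only on the class of $y$. Call $e$ and $e'$ *interchangeable* if $(e\,e')\in\Gamma$. This is an equivalence on $\mathbb N$, since $(e\,e'')=(e\,e')(e'\,e'')(e\,e')$ for distinct values. One class contains all values outside $y$, and $M(y)$ is its complement. This description gives all claims but the last. For the last, a renaming that fixes $M(y)$ pointwise is a product of swaps within that class. ∎

**Proof of Lemma 2.** Let $u\alpha(d)\in U$, let $e\notin\mathit{mem}(u)\cup\{d\}$, and take $f$ outside $u\alpha(d)$. Then $(e\,f)u\equiv u$, so consistency gives $(e\,f)(u\alpha(d))\equiv u\alpha(d)$. Hence $\mathit{mem}(u\alpha(d))\subseteq\mathit{mem}(u)\cup\{d\}$, and assignments read only existing registers. The guards for a given location and action exclude each other, and $\mathit{mem}(\epsilon)=\emptyset$. So $\mathcal H$ is an RA.

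Let $y\in U$, and let $h:\mathbb N\to\mathbb N$ be any map. Say that $(y,h)$ *describes* a state $(N,\mu)$ if, for some renaming $\pi$,
$$\pi u_N\equiv y\quad\text{and}\quad\mu(x_e)=h(\pi e)\ \text{ for all }e\in\mathit{mem}(u_N).$$
By (1), such a state has the verdict $\mathcal L(y)$. In a description we may replace $y$ by any $y'\equiv y$, in particular by a short prefix.

Suppose that $(u,h)$ describes $(N,\mu)$, that $u$ is short, and that the next symbol is $\alpha(c)$. Put $E=\{e\in G(u,\alpha):h(e)=c\}$. Transition closedness gives $\pi G(u_N,\alpha)=G(u,\alpha)$. So the test $p=x_e$, for $e\in G(u_N,\alpha)$, succeeds exactly when $\pi e\in E$. There are three cases.

- If $|E|>1$, no transition is enabled.
- If $|E|=1$, let $d$ be the element of $E$.
- If $E=\emptyset$, let $d$ be any value outside $\mathit{mem}(u)$ with $u\alpha(d)\in U$; fresh values qualify. Both $d$ and $\pi f_N$ lie outside $\mathit{mem}(u)$. By Lemma 1, we may compose $\pi$ with their swap and assume $\pi f_N=d$.

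In the last two cases, $\mathcal H$ takes the transition built from $u_N\alpha(\pi^{-1}d)$. If it has target $N'$ and renaming $\rho$, consistency gives
$$\pi\rho\,u_{N'}\equiv(\pi u_N)\alpha(d)\equiv u\alpha(d).$$
The register $x_e$ of $N'$ receives $c$ if $\pi\rho e=d$, and $h(\pi\rho e)$ otherwise. So $(u\alpha(d),h[d\mapsto c])$ describes the next state.

The three cases depend only on $(u,h)$ and the symbol. By induction, states with a common description accept the same words.

Also by induction, each $y\in U$ reaches a state described by $(y,\mathrm{id})$. This is clear for $\epsilon$. For $y=u\alpha(c)$, we have $E=\{c\}$ if $c\in\mathit{mem}(u)$ and $E=\emptyset$ otherwise, so we can take $d=c$. Thus $\mathcal H(y)=\mathcal L(y)$. If $y\equiv y'$, their states have the common description $(y,\mathrm{id})$, which proves the last claim. ∎

**Proof of Lemma 3.** (a) Throughout the analysis, $y\in U$ and $yz$ is a counterexample. Trimming preserves this by Lemma 2, and both steps preserve it by construction. Since $\mathcal H$ is correct on $U$, the word $z$ is never empty. Each Advance consumes a symbol of $z$ or stops, and each Replace directly follows an Advance. So there are at most $2|w|$ rounds. The final Sift or Expand adds a prefix.

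(b) Expand adds only extensions by fresh values. Transition closedness uses a value in $\mathit{mem}(u)=\mathit{mem}(u')\subseteq\mathit{rel}(u')$. For a prefix sifted by Advance, the claim follows from (2).

(c) We show that an expanded prefix $y$ satisfies $y\not\approx u$ for every earlier short prefix $u$. For location closedness, this follows from (1). For Replace, it suffices to show that the search succeeds at $u$ whenever $u\approx y$, since such a pair is then never marked.

Take a renaming $u'$ of $u$ with $u'\sim y$. By Lemma 1, $\mathit{rel}(u')=\mathit{rel}(y)$, and we may rename the other values of $u'$ so that they avoid $z$. Then $\mathit{Sh}(u',z)\subseteq\mathit{Sh}(y,z)$. By (1) and Lemma 2,
$$\mathcal H(u'z)=\mathcal H(yz)\ne\mathcal L(yz)=\mathcal L(u'z).$$
So the search succeeds. ∎

**Proof of Lemma 4.** Fix a prefix $y$ at the end of the path and a set $K\supseteq\mathit{rel}(y)$ of $2k$ values. For a set $V$ of suffixes, let $\Gamma_V$ be the group of renamings $\pi$ with $\pi y\equiv_Vy$. These groups decrease along the path.

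Consider a non-root inner node on the path. Let $v$ be its suffix and $V$ the set of suffixes strictly above it. By (3), there are short prefixes $u\equiv_Vu'$ below it that $v$ separates. After renaming both, we have $u\equiv_Vu'\equiv_Vy$. One of them, say $u$, satisfies $u\not\equiv_{\{v\}}y$.

If $u$ and $y$ lie below different children, charge the node to the class of $u$. Two paths part only once, so at most $|S_p|$ nodes are charged.

Otherwise $\pi y\equiv_{V\cup\{v\}}u$ for some $\pi$, and then $\pi\in\Gamma_V\setminus\Gamma_{V\cup\{v\}}$. By Lemma 1, both groups contain every renaming that fixes $\mathit{rel}(y)$ pointwise. Multiply $\pi$ on the left by such a renaming so that it maps $\mathit{rel}(y)$ into $K$. Then multiply it on the right by another so that it moves only elements of $K$.

Thus $\Gamma_V\cap\mathrm{Sym}(K)$ shrinks strictly at this node, and by Lagrange's theorem its order at least halves. This happens at most $\log_2((2k)!)\le2k^2$ times. ∎

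**Proof of Theorem 1.**

*Termination.* By Lemma 3(c), $|S_p|$ is at most the number of $\approx$-classes. Since $S_p$ is prefix-closed, this bounds the length of prefixes and hence $|U|$. Every leaf holds a prefix, so Lemma 4 bounds the size of the tree. Each rule application and each counterexample enlarges $U$ or the tree. So the learner halts, which it does only with a correct hypothesis.

*The final model.* Now $\mathcal H$ accepts $\mathcal L$. By (1) and Lemma 2, the relations $\equiv$ and $\sim$ coincide on $U$, so $\mathit{mem}=\mathit{rel}$ there. By Lemma 3(c), each leaf has exactly one short prefix up to renaming. By Lemma 3(b), the extensions of $u_N$ in $U$ are, up to renaming, exactly those that define its transitions. Hence
$$|S_p|=n,\qquad|U|=t+1.$$
Short prefixes have length less than $n$, so all prefixes have length at most $n$. Each location has a transition, so $r<n\le t$. We have $r\le k$ because memorable values are relevant, and $k\le r$ because $\mathcal H$ accepts $\mathcal L$. The sets $S_p$ and $U$ only grow, so these upper bounds hold throughout the run.

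*Equivalence queries.* At the first query, $|U|\ge2$. Each counterexample enlarges $U$. So there are at most $t-1$ counterexamples and $t$ queries.

*Membership queries.* Let $Q$ be the number of partial injections from an $r$-set to an $n$-set. Then $2^r\le Q\le(n+1)^r=O(n^r)$, since $r<n$. By (2), every symbolic suffix has at most $r$ open values. So a tree query costs at most $Q$.

Every trimming starts with at most $r+1$ shared values. In the consistency rule, they come from $a$ and from the open values of the instantiated suffix. In the analysis, they come from the previous trimming and at most one further symbol. Up to renaming, a word queried during trimming is determined by which shared values have been replaced. With answers cached, a trimming therefore costs at most $2^{r+1}\le2Q$.

It remains to count tree queries and trimmings.

- Sift and Refine make one tree query for each prefix and each inner node on its final path. By Lemma 4, there are $O(t(n+r^2))$ of these.
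- Each refinement makes at least one of those queries and two trimmings.
- Each failed search in Replace marks a new pair, so there are at most $(t+1)n$ of them.
- There are at most $2mt$ rounds of analysis, each with one trimming and at most one successful search.

The total cost is $O(t(n+r^2+m)Q)$.

To absorb the term $r^2$, write a partial injection as an $r$-tuple over $n$ symbols and a blank, in which only the blank may repeat. Given positions $i<j$, record entry $j$ and overwrite it with entry $i$. If entry $i$ is blank, overwrite both with a new symbol instead. The result has exactly one repeated non-blank symbol. Together with the record, it determines $i$, $j$ and the original tuple. Hence
$$\binom r2Q\le(n+1)(n+2)^r=O(n^{r+1}),$$
and the total cost is $O(t(n+m)n^r)$.

If $m\le n$, this is $O(t^2n^r)$, because $n\le t$. If $m>n$, then $n^r\le m^m$, and it is $O(tm\,m^m)$. In both cases it is $O(t^2n^r+tmn\,m^m)$. ∎
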